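# Estimating the Condition of Polyhedral Inclusions: A Two-Thirds Threshold under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditioning of an inclusion governed by a convex process is measured by its distance to inconsistency. We ask how well this distance can be estimated in polynomial time for a process into $\mathbf R^m$. The process and both norms are polyhedral and form part of the input, described by linear inequalities with auxiliary variables. Assuming the randomized exponential time hypothesis, no polynomial-time algorithm achieves a factor $o((m/\log m)^{2/3})$, even for square systems of linear equations. The exponent is exact: one semidefinite program achieves the factor $O(m^{2/3}(\log N)^{1/3})$, where $N$ counts the variables and inequalities.

**Mathematics Subject Classifications (2020):** Primary: 90C31, 68Q17; Secondary: 15A12, 49J53, 52B55.

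**Key words:** condition number, distance to inconsistency, convex process, polytope containment, operator norm, hardness of approximation.

## 1. Introduction

Whatever norms we place on the domain and range of an invertible matrix $F$, its distance from singularity is $\|F^{-1}\|^{-1}$. For Euclidean norms this is the smallest singular value. For other norms it can be NP-hard to compute [16], and one settles for an estimate.

Renegar [17] carried this measure over to conic linear systems, where it governs the complexity of interior point methods. Lewis [12] extended it to inclusions $b\in\Phi(x)$, where $X$ and $Y$ are arbitrary Banach spaces and $\Phi\colon X\to Y$ is a *closed convex process*, a set-valued map whose graph is a closed convex cone. The *distance to inconsistency* is

$$\rho(\Phi,b)=\inf\{\max(\|A\|,\|y\|): b+y\notin(\Phi+A)(X)\},$$

where $A$ ranges over continuous linear maps. By [12, Thm 4.5],

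$$\rho(\Phi,b)=\inf\{\|y\|:y\notin K\},\tag{1.1}$$

where

$$K=\{y: tb+y\in\Phi(x)\text{ for some }x\in X,\ t\ge0\text{ with }\|x\|+t\le1\}.$$

We study how accurately this formula can be evaluated.

A *description* of a set is a system of rational linear inequalities, possibly with auxiliary variables, whose solution set projects onto that set. A *polyhedral instance*, with $X=\mathbf R^n$ and $Y=\mathbf R^m$, consists of a rational vector $b$ and descriptions of the graph of $\Phi$ and of the unit balls $B_X$ and $B_Y$. We write $N$ for the total number of variables and inequalities. A number $r$ *estimates $\rho$ within a factor $\alpha$* if $r\le\rho\le\alpha r$.

The *randomized exponential time hypothesis* (compare [11]) asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $s$ variables in time $O(2^{\delta s})$. Our main result, Theorem 6.1, is that under this hypothesis no polynomial-time algorithm estimates $\rho$ on polyhedral instances within a factor $o((m/\log m)^{2/3})$. A short argument shows that $O(m^{2/3}(\log N)^{1/3})$ is attainable, so the exponent cannot be raised.

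When $Y$ carries the $\ell_1$ norm, formula (1.1) reduces to $2m$ linear programs (see [9, 14]). Replacing a general norm by the $\ell_1$ norm in a suitable basis loses a factor of order $m$. For Euclidean radii of bodies given by oracles, the optimal factor has order $\sqrt{m/\log m}$ [7], but oracle lower bounds do not apply to explicit data. For explicit data, polyhedral containment is hard [8], and norm maximization and quadratic programming are hard to approximate [3, 6], though the factors excluded there are smaller than any power of $m$. For recent related hardness results, see [2, 5].

We borrow several tools: products of constraints and locally consistent distributions [18], rounding by random signs [13], the plane sections of a tensor code [4], Maurey's sampling argument [15], and reductions of subexponential size [1]. The new ingredient is a cancellation. We encode a truth assignment both on the points and on the planes of a cubic grid, and subtract one inner product from the other. For spurious solutions the leading terms cancel, while for genuine solutions they do not.

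We begin with the upper bound.

## 2. A Semidefinite Estimate

For a polyhedral instance, $K$ is a polyhedron containing zero. Writing $K^\circ$ for its polar, we obtain from (1.1) and the bipolar theorem

$$\rho(\Phi,b)^{-1}=\sup\{y\cdot u: y\in B_Y,\ u\in K^\circ\}.\tag{2.1}$$

Polars are easy to describe. If $S=\{y: Cy+Ez\le e\text{ for some }z\}$ contains zero, linear programming duality gives

$$S^\circ=\{C^Tw: w\ge0,\ E^Tw=0,\ e\cdot w\le1\}.\tag{2.2}$$

Consider, then, polytopes $P=-P$ and $Q$ in $\mathbf R^m$, and let $R$ be the maximum of the scalar product on $P\times Q$. Suppose $P\times Q$ is the image under an affine map $(y,u)$ of a polytope

$$W=\{w:a_1(w)\ge0,\dots,a_M(w)\ge0\},$$

where the functions $a_i$ are affine, and put $a_0=1$. Call a positive semidefinite symmetric bilinear form on the affine functions *feasible* if $\langle1,1\rangle=1$ and $\langle a_i,a_j\rangle\ge0$ for $0\le i,j\le M$. Let $\lambda$ be the supremum of $\sum_{k=1}^m\langle y_k,u_k\rangle$ over feasible forms.

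PROPOSITION 2.3 (Semidefinite estimate). $R\le\lambda\le 2m^{2/3}(\ln(5M+5))^{1/3}R$.

*Proof.* The evaluation forms $\langle f,g\rangle=f(w)g(w)$, for $w\in W$, are feasible, so $R\le\lambda$.

Now fix a feasible form. Factoring out its null space gives a Euclidean space, with norm $\|\cdot\|_2$. By Farkas' lemma, any affine function nonnegative on $W$ is a nonnegative combination of the $a_i$, so any two such functions have nonnegative inner product. Define

$$\nu(f)=\sup\{\langle a,f\rangle: a\text{ affine},\ |a|\le1\text{ on }W\}.$$

This seminorm has three properties:

1. $\nu(a_i)\le\langle1,a_i\rangle$, since $\langle1-a,a_i\rangle\ge0$.
2. $\nu(f)\le\|f\|_2$, since $\langle1-a,1+a\rangle\ge0$ gives $\|a\|_2\le1$.
3. If $|\langle a_i,f\rangle|\le\tau\langle a_i,1\rangle$ for all $i$, then $\nu(f)\le\tau$. Indeed, the same inequality then holds with $1\pm a$ in place of $a_i$, and $2a=(1+a)-(1-a)$.

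For each $w\in W$, the function $\sum_k y_k(w)u_k$ is bounded by $R$ in absolute value on $W$. Hence $\sum_k\langle u_k,g\rangle y_k$ is bounded by $R\nu(g)$ on $W$. The self-adjoint operator $T=\frac12\sum_k(y_k\otimes u_k+u_k\otimes y_k)$ therefore satisfies

$$|\langle Tf,g\rangle|\le R\,\nu(f)\nu(g).$$

By properties 1 and 2, $\|Ta_i\|_2\le R\langle1,a_i\rangle$.

Take an orthonormal eigenbasis $(\phi_j)$ of $T$, with eigenvalues $\beta_j$. For independent random signs $\epsilon_j$, put

$$f=\sum_j\epsilon_j\beta_j\phi_j,\qquad g=\sum_j\epsilon_j|\beta_j|\phi_j.$$

Each of $\langle a_i,f\rangle$ and $\langle a_i,g\rangle$ is a sum of signs whose coefficient vector has length $\|Ta_i\|_2$. By Hoeffding's inequality, with probability at least $1/5$ both $f$ and $g$ satisfy the hypothesis of property 3 with $\tau=R\sqrt{2\ln(5M+5)}$. Consequently

$$\sum_j|\beta_j|^3=\langle Tf,g\rangle\le2R^3\ln(5M+5).$$

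Since $T$ has rank at most $2m$ and trace $\sum_k\langle y_k,u_k\rangle$, Hölder's inequality completes the proof. □

To prove a matching lower bound, we next build a polytope from a Boolean formula.

## 3. Fractional Solutions

Fix an integer $d\ge2$ and a 3-SAT formula with $s$ variables. In Sections 3–5 we assume $s$ is large in terms of $d$. Constants in $O(\cdot)$ depend only on $d$, and $o(1)$ refers to $s\to\infty$. Put

$$\ell=\lceil s/d^3\rceil,\qquad q=2^{\lfloor\ell/(8d^3)\rfloor},$$

and let $\mathbf F$ be the field with $2^\ell$ elements, so $|\mathbf F|\ge q^{8d^3}$.

A *tensor* is a trilinear form $Z$ on $\mathbf F^d$. Its $d^3$ coefficients hold $\ell$ bits each. We allot one bit to each Boolean variable, so that every tensor encodes a truth assignment. Fixing the $i$th argument of $Z$ at $p\in\mathbf F^d$ gives a $d\times d$ matrix, the *slice* $Z[i,p]$. Each clause can be checked from at most three slices $Z[1,e_a]$, where the $e_a$ are unit vectors. We call these the slices of the clause.

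DEFINITION 3.1 (Fractional solution). A *fractional solution* assigns to each set of at most four pairs $(i,p)$ a probability distribution on the corresponding tuples of slices $(Z[i,p])$ that arise from tensors $Z$. We require that the distribution for a subset is the marginal of the distribution for the whole set, and that the slices of each clause satisfy that clause with probability one.

The fractional solutions form a polytope, and any satisfying assignment gives one consisting of point masses. Given a fractional solution, we may apply $\Pr$ and $\mathbf E$ to functions of at most four slices.

Choose vectors $p_{i,t}\in\mathbf F^d$, for $1\le i\le3$ and $1\le t\le q$, independently and uniformly. In the grid $G=\{1,\dots,q\}^3$, a *plane in direction $i$* is a set $\Pi=\{v:v_i=t\}$, and a *line* is obtained by fixing two coordinates. We attach to this plane the slice $Z_\Pi=Z[i,p_{i,t}]$, and to each point $v$ the *value*

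$$Z_v=Z(p_{1,v_1},p_{2,v_2},p_{3,v_3}).$$

The slice of a plane determines the values at all its points.

LEMMA 3.2 (General position). *With probability $1-o(1)$:*

(a) *for each $i$, any $d$ of the vectors $p_{i,t}$ form a basis;*

(b) *the slice of a plane is determined by its values at any $d^2$ of its points, no two on a line.*

*Proof.* We require at most $6q^{2d^2}$ determinants to be nonzero. Each is a polynomial of degree at most $2d^2$ in the random coordinates. None is the zero polynomial: in (b), the $d^2$ pairs of vectors involve disjoint variables, so can be set to all the pairs $(e_a,e_b)$. By the Schwartz–Zippel lemma, each vanishes with probability at most $2d^2/|\mathbf F|$. □

Assume (a) and (b) from now on, and fix a fractional solution. Call $z\in\mathbf F$ *common at $v$* if $\Pr(Z_v=z)\ge q^{-4}$. Call a matrix *marked* for $\Pi$ if, as the slice of $\Pi$, it gives common values at some $d^2$ points, no two on a line.

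Each point has at most $q^4$ common values, so by (b) each plane has at most $q^{6d^2}$ marked matrices. Any matrix $\sigma$ with $\Pr(Z_\Pi=\sigma)\ge q^{-4}$ is marked, since all its values are common. Let $I_\Pi$ be the indicator that $Z_\Pi$ is marked.

LEMMA 3.3 (Marks are rare). *Suppose the formula is unsatisfiable. If $\Pi$ and $\Pi'$ range over the planes in two different fixed directions, then*

$$\sum_\Pi\mathbf E I_\Pi\le d,\qquad\sum_{\Pi,\Pi'}\mathbf E[I_\Pi I_{\Pi'}]\le d^2.$$

*Proof.* We treat directions 1 and 2. Any fixed tensor $Z^*$ violates some clause, whose variables lie in at most three coefficients. Consider the slices $Z[1,e_a]$ containing these coefficients. With probability one they satisfy the clause, so they contain a row $Z(e_a,e_b,\cdot)$ different from $Z^*(e_a,e_b,\cdot)$. The event $Z[3,p]=Z^*[3,p]$ requires these two linear functions to agree at $p$. The marginal distribution of the slices $Z[1,e_a]$ does not depend on $p$, so the probability of this event, averaged over $p\in\mathbf F^d$, is at most $1/|\mathbf F|$.

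Let $\mathcal Z$ be the set of tensors having at least $d$ marked slices in direction 1, or at least $d$ in direction 2. By (a),

$$|\mathcal Z|\le2q^{d+6d^3}\le|\mathbf F|/(3q^2).$$

We can therefore fix $p$ such that, with probability at least $1-q^{-2}$, the slice $Z[3,p]$ differs from $Z^*[3,p]$ for every $Z^*\in\mathcal Z$.

For $\Pi$ in direction 1 or 2, the linear function $Z_\Pi(\cdot,p)$ is determined by $Z[3,p]$. Let $\tilde I_\Pi$ indicate that it equals $\sigma(\cdot,p)$ for some $\sigma$ marked for $\Pi$. Then $I_\Pi\le\tilde I_\Pi$ in any joint distribution involving both slices.

If $d$ of the indicators $\tilde I_\Pi$ in one direction equal one, then by (a) the corresponding matrices $\sigma$ are slices of a tensor $Z^*\in\mathcal Z$ with $Z[3,p]=Z^*[3,p]$. Hence, with probability at least $1-q^{-2}$, at most $d-1$ equal one in each direction. The two sums are thus at most $d-1+q^{-1}$ and $(d-1)^2+1$.

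For other pairs of directions, only the first step needs comment. There we have shown that one of three specified coefficients differs from that of $Z^*$ with probability one. For each such coefficient, take a coordinate slice containing it in one of the two given directions. Averaged over $p$, the probability that this coefficient differs while the slices at $p$ in the third direction agree is at most $1/|\mathbf F|$. This gives the bound $3/|\mathbf F|$ for each $Z^*$, which suffices for the rest of the argument. □

LEMMA 3.4 (Marks explain common values).

$$\sum_{v\in G}\Pr\big(Z_v\text{ is common at }v,\text{ and }I_\Pi=0\text{ for all }\Pi\ni v\big)\le9d^4q.$$

*Proof.* Consider an unmarked slice of a plane $\Pi$, and let $C$ be the set of points where it gives a common value. Call a line of $\Pi$ *rich* if it contains at least $d^2$ points of $C$. Call $v\in C$ *stray* if the two lines of $\Pi$ through $v$ are both rich or both not rich.

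A maximal subset of $C$ with no two points on a line has fewer than $d^2$ points. Hence $C$ is covered by fewer than $d^2$ rows and fewer than $d^2$ columns, and no other line is rich. At most $d^4$ points therefore lie on two rich lines, and at most $2d^4$ points of $C$ lie on none. So there are at most $3d^4$ stray points.

Now take a joint outcome of the three slices through $v$ for which the event in the lemma occurs. A line is rich in both planes containing it or in neither. Two of the three lines through $v$ have the same status, and $v$ is stray in the plane they span. Thus the probability for $v$ is at most

$$\sum_{\Pi\ni v}\Pr(Z_\Pi\text{ is unmarked and }v\text{ is stray in }\Pi).$$

Summing over $v$ gives at most $3d^4$ for each of the $3q$ planes. □

It remains to compress the fractional solutions into a space of low dimension.

## 4. Random Signs

Each point $v$ carries four *labels*. Label 0 is the value $Z_v$. For $i=1,2,3$, label $i$ is the slice of the plane through $v$ in direction $i$. For every $j\in\{0,1,2,3\}$, every $v$, and every possible label, choose an independent uniform vector in $\{-1,1\}^\ell$. Write $\chi_{j,v}$ for the vector attached to the label that occurs.

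If $\Pi$ has direction $i$ and $j\in\{0,i\}$, then for $v\in\Pi$ this vector is a function $\chi_{j,v}(\sigma)$ of the slice $\sigma=Z_\Pi$. Given a distribution for that slice, define the random weight

$$\omega_{j,v}=(1-\pi)^{q^2-1},$$

where $\pi$ is the probability of the label that occurs. In a fractional solution, $\omega_{0,v}$ is the same for all three planes through $v$. Notice that $1-\omega_{j,v}\le q^{-2}$ whenever $\pi<q^{-4}$. We write $|\cdot|$ for Euclidean length.

LEMMA 4.1 (Uniform estimates). *With probability $1-o(1)$, the following hold simultaneously for every direction $i$, every plane $\Pi$ in that direction, and $j\in\{0,i\}$.*

(a) *For all matrices $\sigma\ne\sigma'$,*
$$\Big|\sum_{v\in\Pi}\chi_{j,v}(\sigma)\cdot\chi_{j,v}(\sigma')\Big|=O(q\ell).$$

(b) *For every distribution of $Z_\Pi$, and every indicator function $I$ of $Z_\Pi$,*
$$\sum_{v\in\Pi}\big|\mathbf E[\chi_{j,v}\,\omega_{j,v}\,I]\big|^2=O(\ell).$$

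*Proof.* (a) If $j=i$, the two labels differ at every point. If $j=0$, they agree at no more than $2dq$ points: by Lemma 3.2(a), the values of $\sigma-\sigma'$ vanish on fewer than $d$ whole rows of $\Pi$, and at fewer than $d$ points of any other row. These points contribute at most $2dq\ell$.

The rest is a sum of at most $q^2\ell$ independent signs, whose absolute value exceeds $cq\ell$ with probability at most $2e^{-c^2\ell/2}$. There are $2^{O(\ell)}$ cases, so a large constant $c$ suffices.

(b) Put $J=q^2$. Fix matrices $\sigma_1,\dots,\sigma_J$ and a subset $A$ of $\{1,\dots,J\}$. Let $S_v$ be the sum of $\chi_{j,v}(\sigma_k)$ over those $k\in A$ whose label at $v$ occurs only once in the whole sequence.

The $J\ell$ coordinates of the vectors $S_v$ are independent. Each coordinate $\xi$ is a sum of at most $J$ independent signs, so $\exp(\xi^2/(4J))$ has mean at most $\sqrt2$. Hence the inequality

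$$\sum_{v\in\Pi}|S_v/J|^2\le c\ell\tag{4.2}$$

fails with probability at most $2^{J\ell/2}e^{-cJ\ell/4}$. There are $2^{O(J\ell)}$ choices of plane, label type, sequence and subset. For large $c$, then, (4.2) holds for all of them with probability $1-o(1)$.

Fix such signs. Sample $\sigma_1,\dots,\sigma_J$ independently from the given distribution, and let $A=\{k:I(\sigma_k)=1\}$. The mean of $S_v/J$ is exactly $\mathbf E[\chi_{j,v}\omega_{j,v}I]$. Jensen's inequality applied to (4.2) gives (b). □

We fix signs with these properties, and combine them with the two lemmas on marks.

## 5. Cancellation

Put $m=4q^3\ell$. Associate with each fractional solution the vector

$$u=(u^0,u^1,u^2,u^3)\in[-1,1]^m,\qquad u^j=(\mathbf E\chi_{j,v})_{v\in G}.$$

This vector depends linearly on the fractional solution. Let $U$ be the set of all such vectors, and let $D$ be the diagonal matrix that reverses the sign of the block $u^0$.

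PROPOSITION 5.1 (Cancellation). *If the formula is satisfiable, then $u\cdot Du=m/2$ for some $u\in U$. If it is unsatisfiable, then $|u\cdot D\bar u|=O(q\ell)$ for all $u,\bar u\in U$.*

*Proof.* A satisfying assignment gives a vector of signs, for which $u\cdot Du=3q^3\ell-q^3\ell=m/2$.

Suppose the formula is unsatisfiable. At a given point $v$, write $I_i$ for the indicator $I_\Pi$ of the plane through $v$ in direction $i$. For $j\in\{0,i\}$ define $h^{j,i}=(\mathbf E[\chi_{j,v}I_i])_{v\in G}$, and put

$$h^0=h^{0,1}+h^{0,2}+h^{0,3},\qquad h^i=h^{i,i}\quad(i=1,2,3).$$

We first claim

$$|u^j-h^j|^2=O(q\ell)\qquad(j=0,1,2,3).\tag{5.2}$$

Let $\Gamma=1-I_j$ if $j\ge1$, and $\Gamma=1-I_1-I_2-I_3$ if $j=0$. The component of $u^j-h^j$ at $v$ is

$$\mathbf E[\chi_{j,v}\omega_{j,v}\Gamma]+\mathbf E[\chi_{j,v}(1-\omega_{j,v})\Gamma].$$

Expanding $\Gamma$ expresses the first terms as a signed sum of at most four vectors. Each has squared length $O(q\ell)$, by Lemma 4.1(b) applied to $q$ parallel planes.

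The second term has $\ell$ entries, each bounded in absolute value by

$$\eta_v=\mathbf E[(1-\omega_{j,v})|\Gamma|]\le2.$$

It therefore suffices to show $\sum_v\eta_v=O(q)$. If $j\ge1$ then $\eta_v\le q^{-2}$, because each unmarked matrix has probability less than $q^{-4}$. If $j=0$ then

$$(1-\omega_{0,v})|\Gamma|\le q^{-2}+\mathbf 1\{Z_v\text{ common},\ I_1=I_2=I_3=0\}+I_1I_2+I_1I_3+I_2I_3.$$

Lemmas 3.3 and 3.4 now give $\sum_v\eta_v\le(1+9d^4+3d^2)q$. This proves (5.2).

Take a second fractional solution, with its own marks, and distinguish its quantities by bars. By (5.2) and the Cauchy–Schwarz inequality,

$$u^j\cdot\bar u^j=h^j\cdot\bar u^j+u^j\cdot\bar h^j-h^j\cdot\bar h^j+O(q\ell).\tag{5.3}$$

For $j\in\{0,i\}$, the quantity $h^{j,i}\cdot\bar u^j+u^j\cdot\bar h^{j,i}-h^{j,i}\cdot\bar h^{j,i}$ equals

$$\sum_\Pi\ \sum_{\sigma,\bar\sigma}\Pr(Z_\Pi=\sigma)\,\overline{\Pr}(Z_\Pi=\bar\sigma)\sum_{v\in\Pi}\chi_{j,v}(\sigma)\cdot\chi_{j,v}(\bar\sigma).$$

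Here $\Pi$ runs over the planes in direction $i$, and $(\sigma,\bar\sigma)$ over the pairs in which at least one matrix is marked for its own solution.

When $\sigma=\bar\sigma$ the innermost sum is $q^2\ell$. These terms thus add up to a number $M_i$ that is *the same for $j=0$ and $j=i$*. The remaining terms have total probability weight at most $2d$ by Lemma 3.3, so they contribute $O(q\ell)$ by Lemma 4.1(a).

When $j=0$, Equation (5.3) also contains products from different directions $i\ne k$. By Lemma 3.3,

$$|h^{0,i}\cdot\bar h^{0,k}|\le\ell\sum_{v\in G}\mathbf E I_i\ \overline{\mathbf E}\bar I_k\le d^2q\ell.$$

We conclude

$$u^i\cdot\bar u^i=M_i+O(q\ell)\quad(i=1,2,3),\qquad u^0\cdot\bar u^0=M_1+M_2+M_3+O(q\ell).$$

Subtracting gives the result. □

The two cases differ by a factor of order at least $q^2$. We now transfer this gap to the distance to inconsistency.

## 6. The Threshold

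THEOREM 6.1 (Two-thirds threshold). *Consider polyhedral instances, with both norms part of the input.*

(i) *A deterministic polynomial-time algorithm estimates $\rho(\Phi,b)$ within a factor $O(m^{2/3}(\log N)^{1/3})$.*

(ii) *Assume the randomized exponential time hypothesis. For every $c\ge1$ there is a constant $C$ such that no bounded-error randomized algorithm, running in time $O(L^c)$ on inputs of bit length $L$, estimates $\rho(\Phi,b)$ within a factor $o((m/\log m)^{2/3})$ on all instances with $L\le m^C$. This holds even when $b=0$ and $\Phi$ is a diagonal matrix with diagonal entries $\pm1$.*

*Proof.* (i) We describe $K$ by writing its norm constraint as $x\in(1-t)B_X$ with $0\le t\le1$, and then describe $K^\circ$ by (2.2). Linear programming detects whether $K^\circ$ is unbounded (so $\rho=0$) or equal to $\{0\}$ (so $\rho=+\infty$).

Otherwise, we bound the auxiliary variables by a number of polynomial bit length, large enough to leave the projections unchanged. This gives a polytope $W$, with $O(N)$ inequalities, that projects onto $B_Y\times K^\circ$. Passing to its affine hull, we may assume $W$ is full-dimensional. By (2.1), $R=\rho^{-1}$, and this is a positive rational of polynomial bit length.

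By Proposition 2.3 it suffices to compute $\lambda$ within a factor of two. The feasible forms make up a convex set whose membership can be tested in polynomial time. It is explicitly bounded, since $\langle a,a\rangle\le1$ whenever $|a|\le1$ on $W$. It also contains a computable ball in the affine space $\langle1,1\rangle=1$, because the evaluation forms at the vertices and edge midpoints of a full-dimensional rational simplex in $W$ affinely span that space. Given such data, the ellipsoid method optimizes a linear function to additive accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [10, Ch. 4]. This proves (i).

(ii) Given a formula, make the random choices of Sections 3 and 4. Let $S$ be the convex hull of $U$, $-U$ and the signed unit vectors in $\mathbf R^m$. It is a symmetric polytope with nonempty interior. Its points have the form $u'-u''+z$, where $u'$ and $u''$ are the images of nonnegative multiples of fractional solutions, with masses $t'$ and $t''$ satisfying $t'+t''+\|z\|_1\le1$. We allow zero mass even if $U$ is empty.

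This describes $S$, and (2.2) describes $S^\circ$. For large $s$, both descriptions can be written down in time $2^{\kappa d^2\ell}$, where $\kappa$ is an absolute constant: there are $3\cdot2^{d\ell}$ pairs $(i,p)$, and the possible tuples of four slices form a computable linear space with at most $2^{4d^2\ell}$ elements. Since $m\ge2^{\ell/(4d^3)}$ for large $s$, the input length is at most $m^{4\kappa d^5}$.

Take $B_X=S^\circ$, $B_Y=S$, $\Phi=D$ and $b=0$. Then $K=DS^\circ$, so (2.1) gives

$$\rho^{-1}=\max\{y\cdot D\bar y:y,\bar y\in S\}.$$

The maximum is attained at a pair of generators of $S$, and any pair involving a unit vector gives at most one. By Proposition 5.1, satisfiable formulas give $\rho\le2/m$. With probability $1-o(1)$, unsatisfiable formulas give $\rho\ge\gamma q^2/m$, where $\gamma>0$ depends only on $d$.

For fixed $d$, the quantity $(m/\log m)^{2/3}$ has order $q^2$. For large $s$, an algorithm as in (ii) would therefore decide satisfiability by comparing its estimate with $2/m$, after a constant number of repetitions to reduce its error. The total time is

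$$O(2^{c\kappa d^2\ell})=O(2^{c\kappa s/d}).$$

Choosing $d>c\kappa/\delta$ and $C=4\kappa d^5$ contradicts the hypothesis. □

On instances with $L\le m^C$, the two bounds differ only by a factor of order $(\log m)^{4/3}$. The same threshold governs two other basic problems.

COROLLARY 6.2 (Operator norms and containment). *The upper bound in Theorem 6.1 and, under the same hypothesis, the lower bound both hold for estimating:*

(a) *the norm of a rational linear map $A\colon X\to Y=\mathbf R^m$, given descriptions of both unit balls;*

(b) *$\sup\{r\ge0:rP\subset K\}$, given descriptions of a polytope $P=-P$ with nonempty interior and a polyhedron $K\ni0$ in $\mathbf R^m$.*

*Proof.* For the upper bounds, apply Proposition 2.3 as above to $AB_X\times B_Y^\circ$ and to $P\times K^\circ$. For the lower bounds, the instances just constructed satisfy $\rho=\|D^{-1}\|^{-1}=\max\{r:rS\subset DS^\circ\}$. □

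EXAMPLE 6.3 (Linear programming). Consider the standard-form system

$$Dx'-Dx''=0,\qquad x',x''\ge0.$$

Give the pairs $(x',x'')$ the norm $\|x'\|+\|x''\|$, where each summand has unit ball $S^\circ$, and keep $B_Y=S$. The set $K$ is again $DS^\circ$. The conditional lower bound thus applies to Renegar's distance for linear programming feasibility, with polyhedral norms as input.

With a general process we can also dispense with the norm on $X$. Take $X=\mathbf R$, and let $\Phi(x)=xDS^\circ$ for $x\ge0$, with $\Phi(x)$ empty otherwise. This gives the same set $K$.

The lower bound uses the freedom to specify the norm on $Y$, and says nothing about a fixed norm such as the Euclidean one. Its factor is measured in $m$, not in the number of auxiliary variables. Finally, the reduction does not run in polynomial time, and we do not know whether the same gap is NP-hard.

## References

1. Aaronson, S., Impagliazzo, R. and Moshkovitz, D.: AM with multiple Merlins, in: *Proc. 29th IEEE Conference on Computational Complexity*, 2014, pp. 44–55.
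2. Barbarino, G., Gillis, N. and Sossa, D.: Computing the least cone-constrained singular value of matrices, arXiv:2504.04069.
3. Bellare, M. and Rogaway, P.: The complexity of approximating a nonlinear program, *Math. Programming* **69** (1995), 429–441.
4. Ben-Sasson, E. and Sudan, M.: Robust locally testable codes and products of codes, *Random Structures Algorithms* **28** (2006), 387–402.
5. Bhattiprolu, V.: Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531.
6. Brieden, A.: Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.* **28** (2002), 201–209.
7. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii, *Mathematika* **48** (2001), 63–105.
8. Freund, R. M. and Orlin, J. B.: On the complexity of four polyhedral set containment problems, *Math. Programming* **33** (1985), 139–145.
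9. Freund, R. M. and Vera, J. R.: Some characterizations and properties of the 'distance to ill-posedness' and the condition measure of a conic linear system, *Math. Programming* **86** (1999), 225–260.
10. Grötschel, M., Lovász, L. and Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
11. Impagliazzo, R. and Paturi, R.: On the complexity of $k$-SAT, *J. Comput. System Sci.* **62** (2001), 367–375.
12. Lewis, A. S.: Ill-conditioned inclusions, *Set-Valued Anal.* **9** (2001), 375–381.
13. Nemirovski, A., Roos, C. and Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Programming* **86** (1999), 463–473.
14. Ordóñez, F. and Freund, R. M.: Computational experience and the explanatory value of condition measures for linear optimization, *SIAM J. Optim.* **14** (2003), 307–333.
15. Pisier, G.: Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, Palaiseau, Exp. V.
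16. Poljak, S. and Rohn, J.: Checking robust nonsingularity is NP-hard, *Math. Control Signals Systems* **6** (1993), 1–9.
17. Renegar, J.: Linear programming, complexity theory and elementary functional analysis, *Math. Programming* **70** (1995), 279–351.
18. Sherali, H. D. and Adams, W. P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3** (1990), 411–430.
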